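# The Cost of Measuring Conditional Dependence When the Densities Are Known

Claude

*Autonomous unpublished manuscript*

## Abstract

Póczos and Schneider estimate conditional distance covariance by reweighting a sample with ratios such as $p(z|x,y)/p(z)$. They observe that the task remains difficult when all densities are known, and they leave the convergence rates open. We solve the known-density problem in the minimax sense. Let the variables be bounded and the ratio be at most $M$. Allow $N$ observations and $Q$ adaptive density evaluations. For $M\ge4$, the minimax error has order $\min(1,G^{-1/2})$, where
$$G=\min\{N,\ Q/M,\ N^2/M\}\,\min\{1,N/M\}^2.$$
Thus the critical sample size is $M^{3/4}$, below the size $M$ that importance sampling can require, while order $M$ evaluations are unavoidable. This is one case of a classification of all bounded functionals that can be estimated uniformly from samples. Between the critical budgets, the minimax error of the conditional version converges to an error of best polynomial approximation. No dependence measure in this class has a faster minimax rate than distance covariance. We also treat weights learned from a finite family, and we show that the known-density problem is at least as hard as computing discrete logarithms.

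## 1. Introduction

A conditional independence test asks whether $X$ and $Y$ are still related once $Z$ is observed. To rank possible confounders or compare Bayesian networks, one also needs to know how strongly they are related. A standard recipe applies a dependence measure $D$ to the conditional law and averages:
$$D(X,Y|Z)=\mathbb E\,D(P_{X,Y|Z}).$$

Póczos and Schneider (2012) introduced this quantity for distance covariance and correlation. Their estimator makes the whole sample imitate a conditional sample, using the weights
$$\rho=\frac{p(z|x,y)}{p(z)},\qquad \rho_X=\frac{p(z|x)}{p(z)},\qquad \rho_Y=\frac{p(z|y)}{p(z)}.$$
They stress that a hard integral remains even if every density is given. They experiment with exact and with fitted weights, and they ask how the error depends on the densities.

We answer this question for known densities, with lower bounds against all algorithms. The variables are bounded, and errors are worst-case over models with $\rho\le M$, for large $M$. Since $\mathbb E\log\rho$ is the mutual information between $(X,Y)$ and $Z$, the parameter $M$ is on the scale of the exponential of this information.

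The *main contribution* is Theorem 9, which covers every bounded functional that can be estimated uniformly from ordinary samples.

- If $D$ is a polynomial of degree $r\ge2$ in the underlying law, we find the minimax rate for every budget. The critical sample size is $M^{1-1/r}$.
- Between consecutive critical budgets, we find the limit of the minimax error exactly, whether or not $D$ is a polynomial.
- Every dependence measure in this class has degree at least four. Distance covariance has degree four, so its rate is the best possible. Distance correlation, with its denominator truncated from below, needs $M^{1-o(1)}$ observations.

For distance covariance we also determine how the rate depends on each of the three weights. We do not analyze nearest neighbor weights, and our lower bounds use densities without smoothness.

Section 2 discusses related work. Section 3 defines the degree of a measure, and Section 4 states the problem. Section 5 constructs the estimators, and Section 6 shows that they are optimal. Section 7 treats models given by explicit programs. The proofs are in the Appendix.

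**Notation:** The variables $X,Y,Z$ take values in unit cubes of dimensions $d_x,d_y,d_z$, and $W=(X,Y)$. A *law* is an absolutely continuous distribution of $W$. A *histogram* is a law whose density is constant on the cells of a dyadic grid. We write $|\cdot|$ for the Euclidean norm and $[m]=\{1,\dots,m\}$. Constants $C_r$ depend only on $r$. Constants in $\asymp$ and $\gtrsim$ may depend on $D$, $r$ and the dimensions.

## 2. Related Work

Distance covariance is due to Székely et al. (2007). Wang et al. (2015) developed a conditional version with kernel smoothing and a test. Sheng and Sriperumbudur (2019) related it to kernel measures. With unknown densities, Shah and Peters (2020) proved that conditional independence cannot be tested uniformly, and Neykov et al. (2021) found testing rates under smoothness. Canonne et al. (2018) used unbiased statistics of degree four to test discrete conditional independence.

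Chatterjee and Diaconis (2018) showed that, when the log-weight concentrates, importance sampling needs a sample exponential in the Kullback–Leibler divergence. Our target is a nested expectation (Rainforth et al., 2018). Reweighting one pool for many conditioning values is an established device for such targets (Menzies, 2016). We know of no earlier matching bounds for it. Access to samples together with probability values was studied by Canonne and Rubinfeld (2014), for problems where it makes the task much easier.

The closest analogue of our classification concerns Rényi entropy on $M$ symbols. From samples alone, integer order $r\ge2$ costs $M^{1-1/r}$ observations, and noninteger order above one costs nearly $M$ (Acharya et al., 2017). Counting collisions under matched moments appears in Raskhodnikova et al. (2009). The duality between moment matching and polynomial approximation is used by Lepski et al. (1999) and Polyanskiy and Wu (2019). We combine these ideas with a construction that makes them effective against exact, adaptive density evaluations.

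## 3. Dependence Measures and Their Degree

A *dependence measure* is a nonnegative functional on laws that vanishes exactly when $X$ and $Y$ are independent. The following is an example (Székely et al., 2007).

**Definition 1 (Distance covariance and correlation)** For independent draws $(X_i,Y_i)$ from $\mu$, let
$$\mathcal V(\mu)=\mathbb E\Big[|X_0-X_1|\big(|Y_0-Y_1|+|Y_2-Y_3|-2|Y_0-Y_2|\big)\Big].\tag{1}$$
The distance variances $\mathcal V_X,\mathcal V_Y$ are given by (1) for the pairs $(X,X)$ and $(Y,Y)$. Let $\mathcal R=\mathcal V/\sqrt{\mathcal V_X\mathcal V_Y}$. For fixed $0<v<1/4$, let
$$\mathcal R_v=\mathcal V/\sqrt{\max(\mathcal V_X,v)\max(\mathcal V_Y,v)}.$$

**Definition 2 (Degree)** A *polynomial of order $r\ge1$* is a functional $P_h(\mu)=\int h\,d\mu^{\otimes r}$ with a bounded measurable kernel $h$. For a bounded functional $D$, let
$$e_r(D)=\inf_h\sup_\mu|D(\mu)-P_h(\mu)|.$$
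We call $D$ *estimable* if $e_r(D)\to0$. Its *degree* is the least $r$ with $e_r(D)=0$, or $\infty$ if there is none.

The notion of degree goes back to Halmos (1946). Estimability is equivalent to the existence of estimators, based on samples alone, whose mean absolute error tends to zero uniformly. Indeed, the mean of a bounded estimator is a polynomial, and polynomials are estimated uniformly by U-statistics.

**Lemma 3** *If $e_r(D)=0$, then $D$ is a polynomial of order $r$.*

**Lemma 4** *Every estimable dependence measure has degree at least four. The degree of $\mathcal V$ is four. The functional $\mathcal R_v$ is estimable and has infinite degree.*

## 4. Formal Problem Setup

A *model* is a joint density of $(X,Y,Z)$. It determines seven joint and marginal densities, and through their ratios all conditional densities.

**Definition 5 (Minimax error)** Let $N,Q\ge1$. An *$(N,Q)$-algorithm* receives $N$ independent observations from a model. It may then request $Q$ exact values of any of the seven densities, at any points, adaptively and with randomization. Let
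$$\operatorname{Err}_D(N,Q,M)=\inf_{\hat D}\ \sup_{\rho\le M}\ \mathbb E\big|\hat D-D(X,Y|Z)\big|,$$
where the infimum is over these algorithms.

Additional observations of $Z$ alone are counted in $N$. The rates are expressed through $G_1=N$ and
$$G_r=G_r(M)=\min\Big\{N,\ \frac QM,\ \frac{N^2}M\Big\}\ \min\Big\{1,\frac NM\Big\}^{r-2},\qquad r\ge2.\tag{2}$$

To interpret (2), suppose that $\rho$ takes only the values $0$ and $M$. An unrelated observation then serves as a draw from $P_{W|z}$ with probability $1/M$. If $N=o(M)$, a fixed $z$ usually has no such draw. However, each observed $Z_t$ comes with one conditional draw of its own, and a few of the $Z_t$ find several more. Roughly $G_r$ of them can be supplied with $r$ draws within the budget.

## 5. Estimation

A *batch* consists of $T$ observations $(W_t,Z_t)$, called *anchors*, and $q=r-1$ further independent *pools* $W^i_1,\dots,W^i_n$, $i\in[q]$. For weight functions $f_1,\dots,f_q$, define
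$$U=\frac1{Tn^q}\sum_{t=1}^T\ \sum_{k\in[n]^q}h(W_t,W^1_{k_1},\dots,W^q_{k_q})\prod_{i=1}^qf_i(W^i_{k_i},Z_t).\tag{3}$$
If every $f_i$ equals $\rho$, then $\mathbb EU=P_h(X,Y|Z)$. Unlike the estimator of Póczos and Schneider, (3) uses the draw attached to each anchor, and no observation occurs twice in a product.

**Lemma 6** *Suppose $0\le f_i\le M_i$, $\int f_i\,dP_W\le1$ and $\int f_i\,dP_Z\le1$ almost everywhere. If $T\le n$, then*
$$\operatorname{Var}U\le\frac{r\|h\|_\infty^2}{T}\prod_{i=1}^q\Big(1+\frac{M_i}n\Big).$$

**Theorem 7 (Upper bound)** *Let $r\ge2$. Let each $f_i$ be one of $\rho,\rho_X,\rho_Y$, with known bounds $M_1\ge\dots\ge M_q\ge1$. Some $(N,Q)$-algorithm estimates $\mathbb EU$ with mean absolute error at most*
$$C_r\|h\|_\infty\Big[G_2(M_1)\prod_{i=2}^q\min\{1,N/M_i\}\Big]^{-1/2}.$$
*In particular, $P_h(X,Y|Z)$ can be estimated with error $C_r\|h\|_\infty G_r^{-1/2}$ when $\rho\le M$.*

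### 5.1. Conditional Distance Covariance

A pool that enters (1) through only one variable needs only the corresponding marginal weight. We therefore use the two statistics
$$\hat S=\frac1{Tn}\sum_{t,k}\rho(W^1_k,Z_t)\,|X_t-X^1_k|\,|Y_t-Y^1_k|,\tag{4}$$
$$\hat S'=\frac1{Tn^3}\sum_t\Big[\sum_k\rho_X(X^1_k,Z_t)|X_t-X^1_k|\Big]\Big[\sum_{l,m}\rho_Y(Y^2_l,Z_t)\rho_Y(Y^3_m,Z_t)\big(|Y^2_l-Y^3_m|-2|Y_t-Y^2_l|\big)\Big].\tag{5}$$
Both have the form (3), and their means add up to $\mathcal V(X,Y|Z)$. We give each half of the budget and apply Theorem 7.

### 5.2. Semiparametric Estimation

The same sample exponent is available when the weight is selected from a family. No density values are needed, and the marginal laws need not be modeled.

**Theorem 8 (Learned weights)**

*(a) Let $\mathcal F$ be a finite family of functions $f(w,z)\in[0,M]$. Suppose some $f_*\in\mathcal F$ satisfies $f_*\le\rho$ and $\iint(\rho-f_*)\,dP_WdP_Z\le\beta$. Let $r\ge2$, $0<\alpha<1$, $K=\lceil200\log(4|\mathcal F|/\alpha)\rceil$ and $n=\lfloor N/(rK)\rfloor\ge1$. Then $P_h(X,Y|Z)$ can be estimated from the sample and $\mathcal F$, with probability at least $1-\alpha$, to within*
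$$C_r\|h\|_\infty\big(\beta+n^{-1/2}(1+M/n)^{(r-1)/2}\big).$$

*(b) For each integer $M$ there is a function $f_M\le M$ with the following property. If $N=o(M^{3/4})$, no estimator based on the sample and $f_M$ is uniformly consistent for $\mathcal V(X,Y|Z)$ over the models with $\rho=f_M$.*

Part (a) also covers a known but unbounded weight. Take $\mathcal F=\{\min(\rho,M)\}$ and $\beta=\Pr(\rho(W,Z)>M)$. Consider any sequence of models, with $d_x,d_y$ fixed, in which the mutual information $I$ tends to infinity and $\log\rho(W,Z)/I\to1$ in probability. Then $e^{aI}$ observations suffice for $\mathcal V(X,Y|Z)$ whenever $a>3/4$.

## 6. Optimality

### 6.1. General Functionals

**Theorem 9 (Main theorem)** *Let $D$ be estimable.*

*(a) Let $r\ge2$ and $\deg D\ge r$. For all $N,Q$ and all $M\ge M_0(D,r)$,*
$$\operatorname{Err}_D\gtrsim\min(1,G_r^{-1/2}).$$
*If $\deg D=r$, the two sides have the same order.*

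*(b) Fix $r\ge1$. If $M\to\infty$, $G_r\to\infty$ and $G_{r+1}\to0$, then*
$$\operatorname{Err}_D\longrightarrow e_r(D).$$

*(c) If $\deg D=\infty$ and $M\to\infty$, then $\operatorname{Err}_D\to0$ if and only if $G_r\to\infty$ for every $r$.*

Take $Q\ge N^2$ and $N=\lceil M^a\rceil$. The limiting error is then a step function of $a$. It equals $e_r(D)$ for
$$1-\frac1r<a<1-\frac1{r+1}.$$
Combining the theorem with Lemma 4 gives the following.

**Corollary 10** *Let $M\to\infty$. Uniformly consistent estimation of the conditional version of any estimable dependence measure requires $Q/M\to\infty$ and $N/M^{3/4}\to\infty$. If $Q\ge N^2$, then:*

- *$\operatorname{Err}_{\mathcal V}\to0$ if and only if $N/M^{3/4}\to\infty$;*
- *$\operatorname{Err}_{\mathcal R_v}\to0$ if and only if $\liminf\log N/\log M\ge1$.*

Estimability matters here. The averaged total variation distance between $P_{X,Y|Z}$ and the product of its marginals equals
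$$\mathbb E\Big(1-\frac{p(X,Z)\,p(Y,Z)}{p(X,Y,Z)\,p(Z)}\Big)_+.$$
It can be found to accuracy $\epsilon$ with $O(\epsilon^{-2})$ observations and evaluations, whatever $M$ is. Corollary 10 shows that no bounded dependence measure is both cheap in this sense and uniformly estimable from samples.

### 6.2. The Three Weights

The marginal weights are averages of $\rho$, and they can be much smaller. Statistics (4) and (5) exploit this optimally.

**Theorem 11** *Let $M\ge M_X\ge M_Y\ge4$. Over the models with $\rho\le M$, $\rho_X\le M_X$ and $\rho_Y\le M_Y$, the minimax error for $\mathcal V(X,Y|Z)$ has order $\min(1,G^{-1/2})$, where*
$$G=\min\Big\{G_2(M),\ G_2(M_X)\min\{1,N/M_Y\}^2\Big\}.$$
*For $Q\ge N^2$, this order is*
$$\min\Big\{1,\ \frac1{\sqrt N}+\frac{\sqrt M}N+\frac{M_Y\sqrt{M_X}}{N^2}\Big\}.$$

### 6.3. A Local Lower Bound

For estimators that use only the joint weights at sample points, the exponent $3/4$ also appears near a prescribed model. The grid below may be arbitrarily fine.

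**Theorem 12** *Let a model $p_0$, with weight $\rho_0$, and a function $\varphi(w,z)\in[-1,1]$ be constant on the cells of a dyadic grid. Suppose $\mathbb E_0[\varphi|Z]=0$, and $\varphi=0$ wherever $\rho_0<M$. Put $\sigma_z=\varphi(\cdot,z)P_0(\cdot|z)$ and*
$$\Gamma=\mathbb E_0\Big[\iint|x-x'|\,d\sigma_Z\,d\sigma_Z\ \iint|y-y'|\,d\sigma_Z\,d\sigma_Z\Big].$$
*Consider any estimator of $\mathcal V(X,Y|Z)$ based on the sample and the table $(\rho(W_k,Z_t))_{k,t\le N}$. Its worst-case mean absolute error over $\frac12p_0\le p\le\frac32p_0$ is at least $2^{-11}\Gamma\min(1,M^{3/2}/N^2)$.*

The expression inside the expectation is a product of two squared energy norms. It is positive whenever both marginals of $\sigma_Z$ are nonzero.

## 7. Explicit Models

An algorithm might try to avoid these bounds by inspecting the formulas for the densities. Under a standard cryptographic assumption, this does not make the problem tractable.

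**Theorem 13** *Let $D$ be a weakly continuous dependence measure on laws, such as $\mathcal V$ or $\mathcal R$. There is $\epsilon>0$ with the following property. Suppose a randomized polynomial-time algorithm is given efficient programs that sample a model and evaluate its seven densities, and returns $D(X,Y|Z)$ to within $\epsilon$ with probability at least $2/3$. Then discrete logarithms modulo primes can be computed in randomized polynomial time.*

The reduction uses the half-interval bit of Blum and Micali (1984) and the doubling argument familiar from phase estimation (Kitaev, 1995).

## 8. Conclusion

For bounded variables and large weight bounds, we determined the minimax cost of conditional distance covariance with known densities. We placed it in a classification of all estimable functionals, in which reweighting is optimal and distance covariance attains the best rate possible for a dependence measure.

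Several questions remain. We do not know the exact values of $e_2(\mathcal V)$ and $e_3(\mathcal V)$, or the best dependence on $|\mathcal F|$ in Theorem 8. We also do not know the local complexity at a given model when all seven densities may be used.

## References

- J. Acharya, A. Orlitsky, A. T. Suresh, and H. Tyagi. Estimating Rényi entropy of discrete distributions. *IEEE Transactions on Information Theory*, 63, 2017.
- M. Blum and S. Micali. How to generate cryptographically strong sequences of pseudo-random bits. *SIAM Journal on Computing*, 13, 1984.
- C. Canonne, I. Diakonikolas, D. Kane, and A. Stewart. Testing conditional independence of discrete distributions. In *STOC*, 2018.
- C. Canonne and R. Rubinfeld. Testing probability distributions underlying aggregated data. In *ICALP*, 2014.
- S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 28, 2018.
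- L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- P. Halmos. The theory of unbiased estimation. *Annals of Mathematical Statistics*, 17, 1946.
- A. Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026, 1995.
- O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.
- N. Menzies. An efficient estimator for the expected value of sample information. *Medical Decision Making*, 36, 2016.
- M. Neykov, S. Balakrishnan, and L. Wasserman. Minimax optimal conditional independence testing. *Annals of Statistics*, 49, 2021.
- B. Póczos and J. Schneider. Conditional distance variance and correlation. Manuscript, Carnegie Mellon University, 2012.
- Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.
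- T. Rainforth, R. Cornish, H. Yang, A. Warrington, and F. Wood. On nesting Monte Carlo estimators. In *ICML*, 2018.
- S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, 39, 2009.
- R. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 48, 2020.
- T. Sheng and B. Sriperumbudur. On distance and kernel measures of conditional independence. arXiv:1912.01103, 2019.
- G. Székely, M. Rizzo, and N. Bakirov. Measuring and testing dependence by correlation of distances. *Annals of Statistics*, 35, 2007.
- X. Wang, W. Pan, W. Hu, Y. Tian, and H. Zhang. Conditional distance correlation. *Journal of the American Statistical Association*, 110, 2015.

## Appendix A. Proofs of Lemmas on the Degree

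**Proof of Lemma 3.** We may take all kernels symmetric. Let $\mu_S$ be the average of $\mu_i$ over $i\in S$. Polarization gives
$$\int h\,d\mu_1\cdots d\mu_r=\frac1{r!}\sum_{\emptyset\ne S\subseteq[r]}(-1)^{r-|S|}|S|^rP_h(\mu_S).\tag{6}$$
Taking the $\mu_i$ uniform on small cubes and using Lebesgue differentiation, we get $\|h\|_{L^\infty}\le C_r\sup_\mu|P_h(\mu)|$. Hence uniformly convergent polynomials of order $r$ have kernels that converge in $L^\infty$. ∎

**Proof of Lemma 4.** Choose two disjoint cubes for $X$ and two for $Y$. Consider the laws that are uniform on each of the four products. They are parametrized affinely by the probabilities $a,b$ of the first cubes and the probability $c$ of their product.

If $\deg D\le3$, then on this family $D$ is an ordinary polynomial $F(a,b,c)$ of degree at most three. It is nonnegative and vanishes on the interior surface $c=ab$. So $\partial_cF$ vanishes there too, and $(c-ab)^2$ divides $F$. This forces $F=0$, which is impossible for a dependence measure. By (1), $\deg\mathcal V=4$.

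The functional $\mathcal R_v$ is a continuous function of three bounded polynomials. It is therefore estimable by the Weierstrass theorem.

Now take the cubes small and at distance nearly one. Then $\mathcal V$ is a positive multiple of $(c-ab)^2$. Also $\mathcal V_X=A(a)$ is a polynomial with $A(0)$ near $0$ and $A(1/2)$ near $1/4$, and likewise for $\mathcal V_Y$. Fix $b=1/2$ and $c=a/2+t$ with small $t\ne0$. Near $a=1/2$, $\mathcal R_v$ is a positive multiple of $A(a)^{-1/2}$. This is not a polynomial, because $A$ is not constant. ∎

We call a probability vector $\theta$ on the cells of a grid a *type*, and write $\mu_\theta$ for its histogram.

**Lemma 14 (Duality)** *Let $D$ be estimable and $0<\gamma_0<e_r(D)$. There are a grid, a finitely supported distribution $\Pi$ of types, and a function $\delta(\theta)\in\{-1,1\}$ such that $\delta\Pi$ annihilates all polynomials in $\theta$ of degree at most $r$, and $\int D(\mu_\theta)\,\delta\,d\Pi>\gamma_0$.*

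**Proof.** As a uniform limit of polynomials, $D$ is continuous in total variation. Let $a_m$ be its error of best approximation of order $r$ on the simplex of histograms of mesh $2^{-m}$. This sequence is nondecreasing; call its limit $a$.

The best approximants have symmetric step kernels, which are uniformly bounded by (6). Let $h$ be a weak-* limit point of these kernels. Then $|D-P_h|\le a$ on all histograms, and by continuity on all laws. Hence $a\ge e_r(D)$, so $a_m>\gamma_0$ for some $m$.

By the Hahn–Banach and Riesz theorems, there is a signed measure of total variation one on this simplex that annihilates the polynomials and integrates $D$ to $a_m$. Its positive and negative parts each have mass $1/2$. By Carathéodory's theorem, each part can be made finitely supported without changing the finitely many integrals involved. Write the resulting signed measure, normalized to total variation one, as $\delta\Pi$. ∎

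## Appendix B. Proofs of the Upper Bounds

Throughout this appendix, $\|h\|_\infty=1$.

**Proof of Lemma 6.** All terms of (3) have the same mean. So the covariance of two terms is at most the mean of their absolute product. Let their indices be $(t,k)$ and $(t',k')$, and let $S=\{i:k_i=k_i'\}$. A given $S$ occurs for a fraction at most $n^{-|S|}$ of the pairs.

If $t=t'$, integrating over the pools bounds the mean absolute product by $\prod_{i\in S}M_i$. These pairs contribute at most $T^{-1}\prod_i(1+M_i/n)$.

If $t\ne t'$ and $S=\emptyset$, the terms are independent. Otherwise, put
$$\kappa_i(z,z')=\int f_i(w,z)f_i(w,z')\,P_W(dw).$$
Then $\kappa_i\le M_i$ and $\iint\kappa_i\,dP_ZdP_Z\le1$. The mean absolute product is at most
$$\iint\prod_{i\in S}\kappa_i\,dP_ZdP_Z\le\prod_{i\in S\setminus\{\min S\}}M_i.$$
These pairs contribute at most $(q/n)\prod_i(1+M_i/n)$. Now use $T\le n$. ∎

**Proof of Theorem 7.** Let $n=\min(\lfloor N/r\rfloor,\lceil M_1\rceil)$. If $N<r$ or $Q<3qn$, then $G_2(M_1)\le C_r$, and the estimate $0$ suffices. Otherwise, average $J$ independent batches, where
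$$T=\min\Big(n,\Big\lfloor\frac Q{3qn}\Big\rfloor\Big),\qquad J=\min\Big(\Big\lfloor\frac N{rn}\Big\rfloor,\Big\lfloor\frac Q{3qnT}\Big\rfloor\Big).$$
A weight costs three evaluations, so both budgets are respected. Up to factors depending only on $r$,
$$JT\gtrsim\min(N,Q/n),\qquad \frac{JT}{1+M_1/n}\gtrsim G_2(M_1),\qquad \frac1{1+M_i/n}\gtrsim\min\{1,N/M_i\}.$$
The claim follows from Lemma 6. ∎

**Proof of Theorem 8(a).** We combine Scheffé comparisons (Devroye and Lugosi, 2001) with the median-of-means method. Form $K$ batches with $T=n$. Let $U_f(h)$ denote (3) with every weight equal to $f$. For $f,g\in\mathcal F$, let
$$S_{f,g}=\frac1n\sum_t\mathbf 1_{\{f<g\}}(W_t,Z_t)-\frac1{n^2}\sum_{t,k}(f\mathbf 1_{\{f<g\}})(W^1_k,Z_t).$$
Its mean is $\iint_{\{f<g\}}(\rho-f)\,dP_WdP_Z$.

Take the upper quartiles, over the batches, of $U_f(1)-1$ and of each $S_{f,g}$. The *score* of $f$ is the largest of these quartiles. Choose $\hat f$ with the least score, and return the median of $U_{\hat f}(h)$.

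Put $m_f=\min(f,f_*)$ and $\tau=C_rn^{-1/2}(1+M/n)^{q/2}$. Consider the $4|\mathcal F|$ statistics
$$S_{f,f_*},\quad S_{f_*,f},\quad U_{m_f}(h),\quad U_{m_f}(1).$$
They involve only weights bounded by $\min(\rho,M)$. By Lemma 6 and Chebyshev's inequality, each is within $\tau$ of its mean with probability at least $0.95$. By Hoeffding's inequality, with probability at least $1-4|\mathcal F|e^{-K/200}\ge1-\alpha$, each is this accurate in at least $90\%$ of the batches. Assume this event.

The score of $f_*$, and hence that of $\hat f$, is at most $\beta+\tau$. So the mean of $S_{f,f_*}$ at $f=\hat f$ is at most $\beta+2\tau$. That mean is at least $\iint(f_*-\hat f)_+$. With $m=m_{\hat f}$, it follows that
$$b:=\iint(\rho-m)\,dP_WdP_Z\le2\beta+2\tau.$$
Since $1-x^q\le q(1-x)$ on $[0,1]$, the means of $U_m(h)$ and $U_m(1)$ are within $qb$ of the target and of $1$, respectively.

In at least $55\%$ of the batches, both statistics are accurate and $U_{\hat f}(1)\le1+\beta+\tau$. In those batches, $m\le\hat f$ gives
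$$|U_{\hat f}(h)-U_m(h)|\le U_{\hat f}(1)-U_m(1)\le\beta+2\tau+qb.$$
Thus the median has error at most $\beta+3\tau+2qb$. ∎

## Appendix C. Proofs of the Lower Bounds

Let $\Pi$ be finitely supported, $|\delta|\le1$ and $\int\delta\,d\Pi=0$. Write $\Pi_\epsilon=(1+\epsilon\delta)\Pi$. Define
$$\psi(\Lambda)=\sup_{0<\epsilon<1}\epsilon\Big(1-\epsilon\sqrt{2\Lambda/(1-\epsilon)}\Big).$$
Then $\psi(\Lambda)\to1$ as $\Lambda\to0$. The choice $\epsilon=\frac14\min(1,\Lambda^{-1/2})$ gives $\psi(\Lambda)\ge\frac18\min(1,\Lambda^{-1/2})$.

**Lemma 15** *Let $\theta_1,\dots,\theta_N$ be independent draws from $\Pi_\epsilon$. Suppose the likelihood of the data given these variables is $\prod_t\ell_t(\theta_t)$, and does not depend on $\epsilon$. Call $t$* informative *if $\int\ell_t\delta\,d\Pi\ne0$. Suppose the expected number of informative indices at $\epsilon=0$ is at most $\Lambda$. Then every estimator of $a+\epsilon\gamma$ has worst-case mean absolute error, over $|\epsilon|<1$, at least $|\gamma|\psi(\Lambda)$.*

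**Proof.** Let $\mathbb P_\epsilon$ be the law of the data. Then
$$\frac{d\mathbb P_\epsilon}{d\mathbb P_0}=\prod_t(1+\epsilon L_t),\qquad L_t=\frac{\int\ell_t\delta\,d\Pi}{\int\ell_t\,d\Pi}=\mathbb E_0[\delta(\theta_t)\mid\text{data}].$$
We have $|L_t|\le1$ and $\mathbb E_0L_t=0$. The inequality $x-\log(1+x)\le x^2/(1+x)$ gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_{\pm\epsilon})\le\epsilon^2\Lambda/(1-\epsilon).$$
By Pinsker's inequality, $\mathrm{TV}(\mathbb P_\epsilon,\mathbb P_{-\epsilon})\le\epsilon\sqrt{2\Lambda/(1-\epsilon)}$. The average of the errors at $\pm\epsilon$ is at least $\epsilon|\gamma|(1-\mathrm{TV})$. ∎

### Reduction to a Game

Write a grid cell as $c=(c_X,c_Y)$. Fix integers $s_Y,s_X$ with $s_Y$ dividing $s_X$. In the *probe game*, $N$ anchors have independent types $\theta_t\sim\Pi_\epsilon$. The player sees one cell drawn from each type. The player may then make $Q$ adaptive probes, at most $N$ per anchor. Independently of the past, a probe of anchor $t$ is:

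- a *full hit*, with probability $1/s_X$, which reveals a fresh cell drawn from $\theta_t$;
- a *partial hit*, with probability $1/s_Y-1/s_X$, which reveals only $c_Y$ for a fresh cell;
- a miss otherwise.

The likelihood has the form required by Lemma 15. Up to a factor free of $\theta_t$, $\ell_t$ is the product of the probabilities of the cells and components revealed for anchor $t$.

**Lemma 16** *Let $D$ be estimable, $\int\theta\,\delta\,d\Pi=0$ and $\bar\theta=\int\theta\,d\Pi$. Suppose every strategy in the game yields at most $\Lambda$ informative anchors on average at $\epsilon=0$. Then every $(N,Q)$-algorithm has worst-case error at least*
$$\psi(\Lambda)\int D(\mu_\theta)\,\delta\,d\Pi$$
*over the models whose nonzero weights are*
$$\rho=s_X/\bar\theta(c),\qquad\rho_X=s_X/\bar\theta(c_X),\qquad\rho_Y=s_Y/\bar\theta(c_Y).\tag{7}$$

**Proof.** *The model.* Fix integers $B$ and $H$. A *record* consists of a type $\theta\sim\Pi_\epsilon$ and, independently for each *block* $b\in[B]$:

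- a *key* $(i_b,j_b)$, uniform on $[s_Y]\times[s_X/s_Y]$;
- a cell $c_b\sim\theta$, independent of the key.

Records take finitely many values. We can therefore represent the record as a step function of a uniform variable $\zeta\in[0,1)$. Given $\zeta$, draw $b$ uniformly and form the *symbols*
$$(b,i_b,j_b,c_{b,X})\ \text{ for }X,\qquad(b,i_b,c_{b,Y})\ \text{ for }Y.$$

Take a much finer dyadic grid. Assign to each possible symbol an independent, uniformly chosen fine cube inside the cube named by its last entry. Given their symbols, $X$ and $Y$ are independent and uniform on the assigned cubes.

Next cut $[0,1)$ into $H$ equal intervals. Assign to each an independent uniform fine cube in the space of $Z$. Place $Z$ in the cube of the interval containing $\zeta$. Its relative first coordinate is the relative position of $\zeta$ in that interval, and its other coordinates are uniform.

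The assignments are drawn once, so they define a prior on models. Keep $N$ and $Q$ fixed. Let the fine mesh tend to zero, then $H\to\infty$, and then $B\to\infty$. All $o(1)$ terms refer to these limits. We may restrict estimates to $[\inf D,\sup D]$, so events of probability $o(1)$ are harmless.

With probability $1-o(1)$, the assigned cubes are distinct. Then $Z$ determines $\zeta$. A symbol pair has probability $1/B$ or $0$ given $Z$, and probability $\bar\theta(c)/(Bs_X)$ unconditionally. This and the same calculation for single symbols give (7).

*The target.* We have $P_{W|\zeta}=B^{-1}\sum_b\nu_b$, where $\nu_b$ is the law contributed by block $b$. Given $\theta$, and over the randomness of the record and the assignments, the $\nu_b$ are i.i.d. with mean $\mu_\theta$.

For any polynomial, $P_h(P_{W|\zeta})$ is a bounded V-statistic in the $\nu_b$. It differs from $P_h(\mu_\theta)$ by $O(B^{-1/2})$ in $L^1$, uniformly in the mesh. Since $D$ is a uniform limit of polynomials,
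$$D(X,Y|Z)=\int D(\mu_\theta)\,d\Pi_\epsilon+o(1)\quad\text{in }L^1.$$

*The evaluations.* With probability $1-o(1)$, the observations use distinct blocks and distinct intervals, and the record is constant on each of those intervals. Up to $o(1)$ in total variation, the records are then independent, the $Z_t$ are independent uniform points carrying no information on them, and each $W_t$ is uniform in its cell.

Modify the answers by returning zero whenever an argument lies outside all the fine cubes containing sample points. The modified transcript is independent of the locations of the unobserved symbols and intervals. These are finite in number, so the chance that one of the $Q$ requests meets them tends to zero with the mesh. The modification therefore changes the transcript with probability $o(1)$.

Consider the remaining requests. The values of $p(x)$, $p(y)$, $p(z)$ and $p(x,y)$ are determined by the sample and by $\bar\theta$, which does not depend on $\epsilon$. A density vanishes if its $x$ and $y$ belong to different observations, because their blocks differ.

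Any other request pairs the cube of some $Z_t$ with observation $k$. Its answer is a known constant times an indicator. The indicator says whether record $t$, in the block of observation $k$, produces the requested symbols. For $t=k$, it equals one.

For $t\ne k$, give the algorithm the following information, which determines the answer. Say whether the two keys agree in the first coordinate, and whether they agree in both. Reveal the $Y$-component of the cell of record $t$ in the first case, and the whole cell in the second. Distinct pairs $(t,k)$ use independent keys and fresh cells of the record $t$. So these disclosures are exactly probes.

The algorithm is thus simulated by a strategy in the game, and Lemma 15 applies. ∎

To count hits, give each anchor a list of $N$ independent outcomes, read in order as it is probed. Put $Q'=\min(Q,N^2)$. When an anchor has its first hit, the unread part of its list is independent of the past.

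### Proof of Theorem 9

Suppose $r\ge2$ and $0<\gamma_0<e_{r-1}(D)$. Apply Lemma 14 with order $r-1$. Let $\beta_0$ be the least positive entry of $\bar\theta$. For $M\ge1/\beta_0$, take $s_X=s_Y=s=\lfloor\beta_0M\rfloor$. By (7), $\rho\le M$.

An anchor with $j$ hits has a likelihood of degree $j+1$. It is informative only if $j\ge r-1$. The expected number of first hits is at most $\min(N,Q'/s)$. Given a first hit, the probability of $r-2$ further hits is at most $\min(1,N/s)^{r-2}$. So we can take
$$\Lambda=G_r(s)\le(2/\beta_0)^{r-1}G_r(M).$$
Lemma 16 gives
$$\operatorname{Err}_D\ge\gamma_0\,\psi\big((2/\beta_0)^{r-1}G_r\big).\tag{8}$$

In the other direction, Theorem 7 gives, for every kernel of order $r$,
$$\operatorname{Err}_D\le\sup_\mu|D-P_h|+C_r\|h\|_\infty G_r^{-1/2}.\tag{9}$$
For $r=1$, (9) holds with a sample mean.

Part (a) follows from (8), (9), Lemma 3 and the boundedness of $D$. For (b), inequality (9) gives $\limsup\operatorname{Err}_D\le e_r(D)$. Inequality (8), with $r+1$ in place of $r$, gives $\liminf\operatorname{Err}_D\ge\gamma_0$ for every positive $\gamma_0<e_r(D)$. For (c), necessity follows from (a), and sufficiency follows from (9) and $e_r(D)\to0$. ∎

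### Proof of Theorem 11

The upper bound is Theorem 7 applied to (4) and (5). We prove one lower bound for each term in $G$.

Choose two disjoint dyadic cubes for each of $X$ and $Y$, named $\pm1$. Let $u$ and $u'$ be independent. Each equals $0$ with probability $1/2$, and $\pm1/2$ with probability $1/4$ each.

*The second term.* Take
$$\theta(c_X,c_Y)=\tfrac14(1+uc_X+u'c_Y),\qquad\delta=(8u^2-1)(8u'^2-1).$$
The difference between $\theta$ and the product of its marginals is $-uu'c_Xc_Y/4$. Since $\mathcal V$ is a quadratic form in this difference, $\mathcal V(\mu_\theta)=V_0u^2u'^2$ with $V_0>0$. Hence $\int\mathcal V\delta\,d\Pi=V_0/64$.

Let $s_X$ and $s_Y$ be the largest powers of two not exceeding $M_X/4$ and $M_Y/4$. Since $\bar\theta$ is uniform, the weights (7) are admissible.

The measure $\delta\Pi$ annihilates $u^au'^b$ unless $a,b\ge2$. Each revealed cell or component contributes an affine factor to $\ell_t$, and only whole cells involve $u$. So an informative anchor needs at least three hits, at least one of them full.

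If $N\ge s_Y$, counting anchors with a full hit gives $\Lambda\le G_2(s_X)$.

If $N<s_Y$, there are at most $Q'/s_Y$ first hits on average. Either the first hit is full and two hits follow, or a full hit and another hit follow it. Hence
$$\Lambda\le\frac{Q'}{s_Y}\Big(\frac{s_Y}{s_X}\frac{N^2}{s_Y^2}+\frac N{s_X}\frac N{s_Y}\Big)=2G_2(s_X)\Big(\frac N{s_Y}\Big)^2.$$
Lemma 16 gives the required bound in both cases.

*The first term.* Let $s=\lfloor M/2\rfloor$, and change the symbols in the proof of Lemma 16. The type is now $u$. In block $b$, the record stores a uniform key $i_b\in\mathbb Z_s$ and a sign $\pi_b$ with mean $u$. An observation uses the symbols
$$(b,i,e)\ \text{ for }X,\qquad(b,i+i_b,e\pi_b)\ \text{ for }Y,$$
where $i\in\mathbb Z_s$ and $e=\pm1$ are fresh and uniform. Put $\delta=8u^2-1$.

Each of $X$ and $Y$ is now independent of $Z$. So $\rho_X=\rho_Y=1$, while $\rho\le2s\le M$. The block laws remain i.i.d. given $u$, with mean histogram $(1+uc_Xc_Y)/4$. Its distance covariance is $V_0u^2$, so $\int\mathcal V\delta\,d\Pi=V_0/8$.

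An observation reveals one sign from its own record. The only answers not determined by the sample are the values of $p(x,y,z)$ that pair observation $k$ with $Z_t$, $t\ne k$. Each is determined by a probe that reveals a fresh sign of record $t$ when the keys agree, which has probability $1/s$. The rest of the reduction is unchanged.

Since $\delta\Pi$ annihilates $1$ and $u$, an informative anchor needs a hit. Thus $\Lambda\le G_2(s)$, which gives the first term. ∎

### Proof of Theorem 12

Let $\Pi$ give weights $(1,4,6,4,1)/16$ to $\theta=-1,-\frac12,0,\frac12,1$, and let $\delta$ take the values $1,-1,1,-1,1$. Then $\delta\Pi$ annihilates cubics, and $\int\theta^4\delta\,d\Pi=3/32$. Every $\Pi_\epsilon$ has mean zero.

Refine the grid. A record now consists of $\theta\sim\Pi_\epsilon$ and an independent uniform offset for each fine $W$-cube. Represent it as a function of a uniform variable $\zeta$. Give each fine $Z$-cube an independent uniform shift, drawn once. Let $\zeta(z)$ be the relative first coordinate of $z$ in its cube plus this shift, modulo one.

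Put $\xi(w,z)=0$ where $\varphi=0$. On any other fine $W$-cube, let $\xi(\cdot,z)=1$ on a slab of relative width $(1+\theta\varphi)/2$, placed cyclically at the offset of that cube. Let $\xi=-1$ on the rest of the cube. Set
$$p=p_0(1+\xi/2).$$
The $Z$-marginal is unchanged because $\mathbb E_0[\varphi|Z]=0$. The $W$-marginal is unchanged because $\theta$ has mean zero. Hence $\rho=\rho_0(1+\xi/2)$.

The conditional law gives each fine cube the same mass as $P_0(\cdot|z)+\theta\sigma_z/2$. The kernel in (1) is uniformly continuous. So, as the mesh tends to zero, the target converges to $a+\epsilon\gamma$ for some $a$. Only the term $|X_0-X_1||Y_2-Y_3|$ contributes a fourth power of $\theta$, and
$$\gamma=\frac3{32}\cdot\frac\Gamma{16}.$$

With probability tending to one, the $W_t$ lie in distinct fine cubes, and so do the $Z_t$. On this event, averaging over the shifts and offsets makes the likelihood factor over the anchors. The pair $(W_t,\xi(W_t,Z_t))$ contributes a factor affine in $\theta_t$. Each $k\ne t$ with $\varphi(W_k,Z_t)\ne0$ contributes the affine factor $(1+\xi\theta_t\varphi)/2$. The other entries contribute nothing.

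An informative anchor therefore needs three indices $k\ne t$ with $\rho_0(W_k,Z_t)\ge M$. Given $Z_t$, these events are independent. Each has probability at most $1/M$, by Markov's inequality. So $\Lambda\le N^4/M^3$, and Lemma 15 completes the proof. ∎

## Appendix D. Proofs of Theorems 8(b) and 13

Both proofs write an integer into the fine digits of $X$ and $Y$. Fix a fine dyadic grid, and cut each of its cubes into $m$ equal slabs. The *label* of a point is the number of its slab. For a coarser histogram $\mu$, let $\mu^{[j]}$ be $\mu$ conditioned on both $X$ and $Y$ having label $j$. This does not change the mass of any product of fine cubes. Hence $\mu^{[j]}\to\mu$ weakly as the mesh tends to zero, uniformly in $m$ and $j$.

**Proof of Theorem 8(b).** Apply Lemma 14 to $\mathcal V$ with order three, and put $\gamma=\int\mathcal V\delta\,d\Pi>0$. Fix a mesh for which labeling changes $\mathcal V$ by at most $\gamma/2$ on the support of $\Pi$.

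Draw $\theta_1,\dots,\theta_M$ independently from $\Pi_1$, or all from $\Pi_{-1}$. Let $Z$ be uniform. When $Z$ lies in the $j$th of $M$ equal slabs of its unit cube, let $W\sim\mu_{\theta_j}^{[j]}$. In all these models, $\rho$ is $M$ times the indicator that the label matches the slab.

The probability that some slab is sampled four times is at most $N^4/M^3\to0$. Otherwise, the data have the same distribution under the two priors, because their moments agree up to order three. By the law of large numbers, the two targets concentrate at values at least $\gamma$ apart. ∎

**Proof of Theorem 13.** Let $\mu_0$ and $\mu_1$ be uniform on $[0,\frac12]^{d_x+d_y}$ and $[\frac12,1]^{d_x+d_y}$. Then $D(\mu_0)=D(\mu_1)=0$, while
$$D_*=D\big((\mu_0+\mu_1)/2\big)>0.$$
Put $\epsilon=D_*/100$. Fix a mesh so fine that, for any $c,c'\in\{0,1\}$ and any labels $j,j'$, the value of $D$ at $(\mu_c^{[j]}+\mu_{c'}^{[j']})/2$ is within $\epsilon$ of its value without labels.

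Let $\ell\ge5$ be prime, let $g$ generate $\mathbb Z_\ell^*$, and let $y=g^a$ be given. Put $m=\ell-1$. Define a model as follows.

1. Draw $b\in\{0,1\}$ and $u\in\{0,\dots,m-1\}$ uniformly.
2. Draw $Z$ uniformly from slab number $y^bg^u\bmod\ell$, among $m$ equal slabs of its unit cube.
3. Put $c=\mathbf 1\{u\ge m/2\}$ and draw $W\sim\mu_c^{[(b,u)]}$, using $2m$ labels.

The model can be sampled to any requested precision in expected polynomial time. The variable $Z$ is uniform, and either $X$ or $Y$ alone reveals $(b,u)$. Hence all seven densities can be evaluated in time polynomial in $\log\ell$, without knowing $a$.

Given that $Z$ lies in slab $g^e$, the pair $(b,u)$ is equally likely to be $(0,e)$ or $(1,e-a\bmod m)$. The two values of $c$ differ for a fraction $2\|a/m\|$ of the exponents $e$, where $\|\cdot\|$ is the distance to the nearest integer. Therefore
$$\big|D(X,Y|Z)-2D_*\|a/m\|\big|\le\epsilon.$$
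The assumed algorithm thus finds $\|a/m\|$ to within $0.01$.

Repeat this with $yg^{\lfloor m/4\rfloor}$, which shifts $a/m$ by $\sigma=\lfloor m/4\rfloor/m$. Any point consistent with both answers is within $0.02$ of $a/m$ modulo one. Otherwise it would be within $0.02$ of both $-a/m$ and $-a/m-2\sigma$, which is impossible because $\|2\sigma\|\ge1/4$.

Apply this procedure to $y^{2^j}$ for $0\le j\le\lceil\log_2m\rceil$, reducing the failure probability by repetition. This locates every $2^ja/m$ modulo one to within $0.02$.

Now descend in $j$. An estimate of $2x$ modulo one gives two candidates for $x$, at distance $1/2$ from each other and with half the error. The coarse estimate of $x$ selects the correct candidate. At $j=0$ the error is below $1/(2m)$, which determines $a$. ∎
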